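\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tvol}{tvol}
\DeclareMathOperator{\fit}{fit}

\title{\textbf{A Sharp Volume Bound for Best-Fit Tropical Hyperplanes and the Limits of their Approximation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tropical principal component analysis in codimension one asks for the tropical hyperplane minimizing the sum of distances to $n$ points in $\RR^e/\RR\one$. Yoshida, Zhang and Zhang proved that for $n=e$ this minimum is the tropical volume of the points. We determine how far their theorem extends. For all $n\ge e\ge2$, the minimum is at most $\min\{n-e+1,\lfloor n/2\rfloor\}$ times the largest tropical volume of $e$ of the points, and this constant is attained. For integer data we give a pseudo-polynomial algorithm with approximation ratio $\kappa=\min\{e,n-e+1\}$. We then show that the exponent of $\kappa$ is optimal unless $\mathrm P=\mathrm{NP}$: for fixed $\varepsilon>0$ and rational $\gamma>0$, approximation within $\kappa^{1-\varepsilon}$ is NP-hard for $0/1$ data with $n=e+\lceil e^\gamma\rceil$.
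\end{abstract}

\section{Introduction}

In Euclidean space, a hyperplane closest to a data set in the sense of least squares is found by a singular value decomposition, whatever the size of the sample. Yoshida, Zhang and Zhang \cite{YZZ} introduced a tropical version of this problem as part of their tropical principal component analysis (PCA). The data are the rows of an $n\times e$ matrix $A$, viewed as points of $\RR^e/\RR\one$, and one minimizes the sum of their tropical distances to a tropical hyperplane. We write $\fit(A)$ for the minimum.

For a square matrix, the main theorem of \cite[Section 3.1]{YZZ} states that $\fit(A)$ is the \emph{tropical volume} of \cite{DGJ}, which can be computed in polynomial time. For $n>e$, the natural candidate is the largest tropical volume $V(A)$ of $e$ rows of $A$. The same paper rules out equality by an example of four points with $V(A)=2$ and $\fit(A)=3$, and proposes a sampling heuristic. This leaves two questions. How large can the discrepancy be? And can some other efficiently computable quantity do much better than the tropical volume?

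In Section \ref{sec:basics} we fix notation and express the tropical volume in terms of cycles in a digraph.

We answer the first question exactly in Section \ref{sec:volume}. For all $n\ge e\ge2$ we prove
\[
V(A)\le\fit(A)\le\min\{n-e+1,\lfloor n/2\rfloor\}\,V(A),
\]
and we construct a sample attaining the upper bound for each pair $(n,e)$. The case $n=e$ is the theorem of \cite{YZZ}. An example shows that no such inequality holds for Stiefel tropical linear spaces of arbitrary codimension.

Next, in Section \ref{sec:algorithms}, we approximate $\fit(A)$ within the factor $\kappa=\min\{e,n-e+1\}$ for integer data. The running time is polynomial in $n$, $e$ and the range of the entries.

We then answer the second question in Section \ref{sec:hardness}. For fixed $\varepsilon>0$ and rational $\gamma>0$, it is NP-hard to approximate $\fit(A)$ within $\kappa^{1-\varepsilon}$ on $0/1$ matrices with $e+\lceil e^\gamma\rceil$ rows. When $\gamma\le1$, the tropical volume of $e$ well-chosen points is thus, in the worst case and up to a factor $\kappa^{\varepsilon}$, as good an estimate as any polynomial-time algorithm can give, unless $\mathrm P=\mathrm{NP}$. Section \ref{sec:discussion} compares these results with earlier work.

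\section{Tropical basics}\label{sec:basics}

We use the max-plus convention; see \cite{MS} for background. The tropical distance on $\RR^e/\RR\one$ is
\[
d_{\rm tr}(v,v')=\max_i(v_i-v'_i)-\min_i(v_i-v'_i).
\]
For $x\in\RR^e$, the \emph{tropical hyperplane} $\mathcal H_x$ is the set of points $v$ for which $\max_i(v_i+x_i)$ is attained at least twice.

Throughout, $A=(a_{ji})$ is a real $n\times e$ matrix with $n\ge e\ge2$. Repeated rows are allowed. We put $W=\max_{j,i,l}(a_{ji}-a_{jl})$. By \cite[Section 3.1]{YZZ}, the distance from row $j$ to $\mathcal H_x$ is
\[
\delta_j(x)=\max_i(a_{ji}+x_i)-\operatorname*{2ndmax}_i\,(a_{ji}+x_i).
\]
Set $d(x)=\sum_j\delta_j(x)$ and $\fit(A)=\min_x d(x)$. The minimum exists because $d$ is nonnegative and piecewise linear with finitely many pieces.

Row $j$ \emph{lies in sector $i$} at $x$ if $i$ maximizes $a_{ji}+x_i$. In that case $x_i\ge x_l-W$ for all $l$. The sector is unique exactly when $\delta_j(x)>0$.

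\begin{definition}[\cite{DGJ}]
For a square matrix $B$, list the sums $\sum_i B_{i,\pi(i)}$ over all permutations $\pi$, with multiplicity. The largest is the \emph{tropical determinant}. The largest minus the second largest is the \emph{tropical volume} $\tvol B$.
\end{definition}

We let $V(A)$ be the maximum of $\tvol B$ over the $e\times e$ submatrices $B$ of $A$.

\begin{definition}
A \emph{frame} is an injection $b:[e]\to[n]$ such that the identity attains the tropical determinant of $(a_{b(i),l})_{i,l}$. We write $\tvol(b)$ for the tropical volume of this matrix.
\end{definition}

Any $e$ rows can be ordered to form a frame. Given an injection $b$, we assign to each arc $i\to l$ of the complete loopless digraph on $[e]$ the weight
\[
w_b(i,l)=a_{b(i),i}-a_{b(i),l}.
\]
Cycles are always directed and simple, so they have at least two vertices.

\begin{lemma}\label{lem:frames}
Let $b:[e]\to[n]$ be an injection.
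\begin{enumerate}
\item[(i)] The map $b$ is a frame if and only if all cycles have nonnegative weight. In that case $\tvol(b)$ is the minimum weight of a cycle.
\item[(ii)] If each row $b(i)$ lies in sector $i$ at $x$, then every cycle $C$ has weight at least $\sum_{i\in C}\delta_{b(i)}(x)$. In particular, $b$ is a frame.
\item[(iii)] Let $b$ be a frame and $z\in[e]$. Among the vectors $x$ with $x_z=0$ at which each row $b(i)$ lies in sector $i$, there is a coordinatewise least one, $x(b,z)$. The rows $b(i)$ with $i\ne z$ lie on $\mathcal H_{x(b,z)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sum attached to a permutation is the diagonal sum minus the weights of its nontrivial cycles. This gives (i).

Row $b(i)$ lies in sector $i$ exactly when $w_b(i,l)+x_i-x_l\ge0$ for all $l\ne i$. The least of these numbers is then $\delta_{b(i)}(x)$. Summing along a cycle gives (ii).

For (iii), let $-x_i$ be the least weight of a path from $i$ to $z$, with $x_z=0$. As there are no negative cycles, $x$ satisfies all the inequalities above. For $i\neq z$, equality holds on the first arc of a shortest path from $i$, so $\delta_{b(i)}(x)=0$. If $x'$ also satisfies the inequalities and $x'_z=0$, then summing them along that path gives $x'_i\ge x_i$.
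\end{proof}

\section{Best-fit hyperplanes and the tropical volume}\label{sec:volume}

Our first result gives the exact worst-case ratio between the two quantities.

\begin{theorem}\label{thm:volume}
Let $A$ be a real $n\times e$ matrix with $n\ge e\ge2$. Then
\[
V(A)\le\fit(A)\le\min\{n-e+1,\lfloor n/2\rfloor\}\,V(A).
\]
For every such $n$ and $e$, some matrix with $V(A)=1$ attains the upper bound.
\end{theorem}

\subsection{Upper bounds}

We obtain the factor $n-e+1$ from an exchange procedure. It fits a hyperplane to $e$ points and then trades one of them for a point that is fitted badly. The scheme is modelled on the exchange method of Chebyshev approximation and on policy iteration for games.

\begin{algorithm}[Exchange of data points]\label{alg:exchange}
Choose a frame $b$ and a vertex $z$ on a cycle of minimum weight. Repeat the following steps.
\begin{enumerate}
\item Put $t=\tvol(b)$ and $x=x(b,z)$. If $\delta_j(x)\le t$ for all $j$, return $b$ and $x$.
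\item Choose a row $j$ with $\delta_j(x)>t$. Let $i$ be its sector, and set $b(i)\gets j$.
\item If $z$ is no longer on a cycle of minimum weight, replace it by a vertex that is.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:exchange}
Algorithm \ref{alg:exchange} terminates. The resulting hyperplane contains at least $e-1$ rows of $A$ and is within distance $\tvol(b)$ of every row. Hence
\[
\fit(A)\le d(x)\le(n-e+1)\tvol(b).
\]
For integer $A$, the number of iterations is $O(e^2(W+1)^2)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:frames}, in Step 1 the row $b(z)$ has distance at most $t$ and the other rows of the frame have distance zero. So the row $j$ in Step 2 is outside the frame. By Lemma \ref{lem:frames}(ii), applied at $x$, the new map $b'$ is a frame, and every cycle through $i$ now has weight at least $\delta_j(x)>t$. All other cycles keep their weights.

Let $Z$ be the set of vertices on cycles of minimum weight, and mark the values in the next iteration by primes. Either $t'>t$, or $t'=t$ and $Z'\subseteq Z\setminus\{i\}$. Consider the second case. If $z$ is replaced, then $|Z'|<|Z|$. If $z$ is kept, then $z\ne i$, and $x'\le x$ by the minimality in Lemma \ref{lem:frames}(iii). Moreover $x'\neq x$, because $\delta_j(x')=0<\delta_j(x)$.

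Thus $(-t,|Z|,\sum_l x_l)$ decreases lexicographically in each iteration. There are finitely many pairs $(b,z)$, so the algorithm terminates. The properties of the output follow from Step 1. For integer $A$ the triple is integral, with $0\le t\le2W$, $|Z|\le e$ and $|x_l|\le W$ for all $l$. This bounds the number of iterations.
\end{proof}

For large samples it is better to spread the error over all the points. The next lemma can also be deduced from the duality theory of \cite{AGQS}. We give a direct proof by a descent in the style of \cite{G}.

\begin{lemma}\label{lem:half}
For every $h>V(A)/2$ there is an $x$ with $\delta_j(x)\le h$ for all $j$.
\end{lemma}

\begin{proof}
Put $\eta=h-V(A)/2$ and start at $x=0$. While some row $j$ has $\delta_j(x)>h$, let $i$ be its sector, decrease $x_i$ by $\eta$, and set $b(i)=j$. After this step, row $b(i)$ lies in sector $i$ at distance greater than $V(A)/2$. This stays true when other coordinates are decreased.

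If $b$ ever became defined on all of $[e]$, it would be injective, and Lemma \ref{lem:frames} would give $\tvol(b)>V(A)$. So some coordinate remains zero throughout. Every coordinate that has been decreased has a row in its sector, and is therefore at least $-W$. Hence the process stops.
\end{proof}

\begin{lemma}\label{lem:floor}
We have $\fit(A)\le\lfloor n/2\rfloor V(A)$.
\end{lemma}

\begin{proof}
For even $n$ this follows from Lemma \ref{lem:half}. Let $n$ be odd and fix $h>V(A)/2$. It suffices to derive a contradiction from the assumption $\fit(A)>(n-1)h$.

The set $\Omega=\{x:\delta_j(x)\le h\text{ for all }j\}$ is nonempty. At any $x\in\Omega$, the assumption forces every $\delta_j(x)$ to be positive, so each row $j$ has a unique sector $i$. The \emph{arrows} of this row are the arcs $i\to l$ with $l\neq i$, and the \emph{length} of $i\to l$ is $(a_{ji}+x_i)-(a_{jl}+x_l)$. Call an arrow \emph{short} if its length is at most $h$. Every row has a short arrow. A \emph{selection} is a choice of one arrow per row, viewed as a multidigraph on $[e]$.

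We first show that the following cannot occur at any $x\in\Omega$.
\begin{itemize}
\item[$(*)$] In some selection, a vertex $i$ has larger outdegree than indegree, all arrows at $i$ are short, and the remaining arrows, if any, have average length at most $h$.
\end{itemize}
Suppose that $(*)$ holds, with outdegree $p$ and indegree $p'<p$. Let $\lambda$ be the least distance of a row in sector $i$, and decrease $x_i$ by $\lambda$. Every row still lies in its old sector, and one row in sector $i$ now has distance zero. The total distance is at most
\[
(p-1)(h-\lambda)+p'(h+\lambda)+(n-p-p')h\le(n-1)h,
\]
contrary to the assumption.

It follows that in every selection of short arrows, indegree equals outdegree at each vertex. Changing the head of a single arrow destroys this property. Hence, at every $x\in\Omega$, each row has exactly one short arrow. Fix $x\in\Omega$ and let $\Gamma$ be the selection of short arrows.

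The digraph $\Gamma$ is connected. Otherwise, let $U\ne[e]$ be the vertex set of a component containing an arc. Decrease the coordinates in $U$ at a common rate, until some arrow leaving $U$ first has length $h$. The sectors and the lengths in $\Gamma$ do not change. We reach a point of $\Omega$ at which a row has two short arrows, which is impossible.

So $\Gamma$ is strongly connected and its $n$ arcs split into cycles. Since $n$ is odd, one of these cycles, $C_0$, has at least three vertices. Choose one outgoing arc of $\Gamma$ at each vertex so that $C_0$ is the only cycle among the chosen arcs. The corresponding rows form a frame $b$. This frame has a cycle $C$ of weight $\tvol(b)<2h$, and this weight is the total length of the corresponding arrows. Thus $d(x)\le2h+(n-|C|)h$, which forces $|C|=2$.

Let $i_1,i_2$ be the vertices of $C$. One of its arrows, say $i_2\to i_1$, is short, and so it is the chosen arc at $i_2$. As $C\ne C_0$, the chosen arc at $i_1$ is $i_1\to i$ for some $i\notin\{i_1,i_2\}$. In $\Gamma$, replace this arc by the arrow $i_1\to i_2$ of the same row. The indegree of $i$ drops by one. The two arrows of $C$ avoid $i$ and have total length less than $2h$, and all other arrows are short. So $(*)$ holds, a contradiction.
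\end{proof}

\subsection{Lower bounds}

The inequality $V(A)\le\fit(A)$ follows from the theorem of \cite{YZZ}. We include a short proof.

\begin{lemma}\label{lem:lower}
Every frame $b$ and every $x\in\RR^e$ satisfy $\tvol(b)\le d(x)$.
\end{lemma}

\begin{proof}
Let $\tau(i)$ maximize $a_{b(i),l}+x_l$ over $l\ne i$. Then
\[
w_b(i,\tau(i))+x_i-x_{\tau(i)}\le\delta_{b(i)}(x).
\]
The map $\tau$ has a cycle. Sum over it and apply Lemma \ref{lem:frames}(i).
\end{proof}

\begin{lemma}\label{lem:sharp}
Let $n\ge e\ge2$ and $c=\min\{n-e+1,\lfloor n/2\rfloor\}$. There is an $n\times e$ matrix $A$ with $V(A)\le1$ and $\fit(A)\ge c$.
\end{lemma}

\begin{proof}
Let $E_1,\dots,E_e$ be the standard basis. For $i\in[e-1]$ put
\[
P_i=3n(E_i+E_e),\qquad P_i'=P_i+E_i .
\]
The sample consists of $c$ pairs of the form $P_i,P_i'$ and $n-2c$ single points of the form $P_i$. These are $n-c\ge e-1$ groups, so we may assign the indices in such a way that each $i\in[e-1]$ is used.

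Among any $e$ sample points, two have the same index, and so are at tropical distance at most $1$. Swapping their columns in an optimal permutation changes its sum by at most $1$. Hence $V(A)\le1$.

Suppose that $d(x)<c$, and normalize so that $\max_l x_l=0$. Each $P_i$ has distance less than $n$ from $\mathcal H_x$. Choose $i\in[e-1]$ with $\max(x_i,x_e)=0$. The distance of $P_i$ is at least $\min\{3n,|x_i-x_e|\}$, so $x_e>-n$. Now for every $l\in[e-1]$, the distance of $P_l$ is at least $\min\{2n,|x_l-x_e|\}$, so $x_l>-2n$.

Therefore the two largest coordinates of $P_l+x$, and of $P_l'+x$, are those indexed by $l$ and $e$. A pair with index $l$ contributes $|x_l-x_e|+|x_l+1-x_e|\ge1$ to $d(x)$. This gives $d(x)\ge c$, a contradiction.
\end{proof}

Lemmas \ref{lem:exchange}, \ref{lem:floor} and \ref{lem:lower} give the inequalities of Theorem \ref{thm:volume}. They force $V(A)=1$ and $\fit(A)=c$ in Lemma \ref{lem:sharp}, which completes the proof of the theorem.

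\begin{example}
For four points in $\RR^3/\RR\one$ the worst ratio is $2$, compared with $3/2$ in the example of \cite{YZZ}. It is attained by
\[
(12,0,12),\quad(13,0,12),\quad(0,12,12),\quad(0,13,12).
\]
\end{example}

One could instead try to extend the square case by adding coordinates. The question is then whether the maximal square submatrices control how well $s+1$ points are fitted by the Stiefel tropical linear space \cite{FR} of an $s\times e$ matrix. They do not, even up to a factor.

\begin{example}\label{ex:K4}
Index six coordinates by the edges of $K_4$. For each vertex $j$, let $F_j$ be the triangle avoiding $j$, and put $D^{(j)}=\one-\one_{F_j}$. Every column of this $4\times6$ data matrix attains its maximum twice. By Lemma \ref{lem:lower}, applied to the transpose, all its $4\times4$ submatrices have tropical volume zero.

Suppose that the Stiefel tropical linear space $L$ of a real $3\times6$ matrix contains the four points. By tropical convexity, it contains $\one-\theta\one_{F_j}$ for $0\le\theta\le1$. Near $\one$, the space $L$ is the Bergman fan of a loopless matroid $M$ of rank three, its initial matroid at $\one$. So the four triangles are flats of $M$, as are their intersections, the single edges. Any three edges include two edges of a triangle, so $M=M(K_4)$. This matroid is connected and not transversal. But every connected initial matroid of a Stiefel tropical linear space is transversal \cite{FR,FO}.

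Thus no such $L$ exists. The total distance to $L$ is a piecewise linear function of the $3\times 6$ matrix, so its infimum is attained and is positive.
\end{example}

\section{Approximative algorithms}\label{sec:algorithms}

By Lemmas \ref{lem:exchange} and \ref{lem:lower}, Algorithm \ref{alg:exchange} has approximation ratio $n-e+1$. We complement it by a method whose ratio does not depend on the sample size.

\begin{theorem}\label{thm:algorithm}
For an integer matrix $A$ with $n\ge e\ge2$, one can find $x$ with
\[
d(x)\le\min\{e,n-e+1\}\fit(A)
\]
in time polynomial in $W$ and the size of the input.
\end{theorem}

We split the total distance by sectors, writing $d(x)=\sum_i c_i(x)$ with
\[
c_i(x)=\sum_j\max\Bigl\{0,\;a_{ji}+x_i-\max_{l\ne i}(a_{jl}+x_l)\Bigr\}.
\]

\begin{algorithm}[Balancing the sectors]\label{alg:balance}
For $\beta=0,1,2,\dots$, perform the following round.
\begin{enumerate}
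\item Set $x=0$.
\item While $\max_l x_l=0$ and $c_i(x)>\beta$ for some $i$, decrease that $x_i$ by $1$.
\item If $\max_l x_l=0$, return $x$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:algorithm}]
Algorithm \ref{alg:exchange} needs one optimal assignment, and shortest path computations in each iteration. By Lemma \ref{lem:exchange} it runs in the stated time. It remains to show that Algorithm \ref{alg:balance} does so too and has ratio $e$. We then return the better of the two outputs.

First, $d$ has an integral minimizer. Let $\theta$ be uniform in $[0,1)$. The map $t\mapsto\lfloor t+\theta\rfloor$ is nondecreasing, commutes with integer shifts, and has expectation $t$. Applying it to all coordinates of a minimizer therefore preserves each $\delta_j$ in expectation. So there is an integral minimizer $y$, and we may assume $\max_l y_l=0$. In particular, $\fit(A)$ is an integer, and it is at most $d(0)\le nW$.

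Consider the round with $\beta=\fit(A)$. If $x\ge y$ and $x_i=y_i$, then $c_i(x)\le c_i(y)\le\beta$, so $x_i$ is not decreased. Hence $x\ge y$ throughout, and this round would return a vector. The algorithm therefore stops with some $\beta\le\fit(A)$, and its output satisfies $d(x)\le e\beta\le e\fit(A)$.

Finally, a coordinate is decreased only if its sector contains a row, and so only if it is at least $-W$. Each round thus has at most $e(W+1)$ steps.
\end{proof}

\begin{remark}
An algorithm with any finite ratio decides whether $\fit(A)=0$. For entries written in binary, that problem is polynomial-time equivalent to solving mean payoff games \cite{AGG,GP}. Replacing $W$ by $\log W$ in Theorem \ref{thm:algorithm} would therefore solve these games in polynomial time.
\end{remark}

\section{Hardness of approximation}\label{sec:hardness}

On $0/1$ data, Theorem \ref{thm:algorithm} gives a polynomial-time algorithm. We now show that the exponent in its ratio cannot be lowered, at any polynomial rate of growth of $n-e$.

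\begin{theorem}\label{thm:hard}
Fix a rational $\gamma>0$ and $0<\varepsilon<1/2$. For matrices $A\in\{0,1\}^{n\times e}$ with $n=e+\lceil e^\gamma\rceil$, put $\kappa=\min\{e,n-e+1\}$. It is NP-hard to distinguish
\[
\fit(A)\le\kappa^{\varepsilon}\qquad\text{from}\qquad\fit(A)\ge\kappa^{1-\varepsilon}.
\]
\end{theorem}

Applying the theorem with $\varepsilon/3$ shows that approximation within $\kappa^{1-\varepsilon}$ is NP-hard. To prove it, we translate the fitting problem into one about set systems and create a gap using a monotone circuit. We then turn the circuit into a sample in which the gap is almost as large as $\kappa$.

\subsection{Binary data}

Identify each row of a $0/1$ matrix with its support. For a set $S$ of coordinates, let $u(S)$ be the number of rows, counted with multiplicity, that meet $S$ in exactly one element.

\begin{lemma}\label{lem:binary}
For a $0/1$ matrix $A$ we have $\min_{S\ne\emptyset}u(S)\le\fit(A)\le\min_{|S|\ge2}u(S)$.
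\end{lemma}

\begin{proof}
Let $|S|\ge2$, and let $x$ be $0$ on $S$ and $-1$ elsewhere. A row $R$ has distance $1$ if $|R\cap S|=1$, and distance $0$ otherwise. So $d(x)=u(S)$.

Conversely, take any $x$ with $\max_i x_i=0$. The distance of $R$ is the measure of the set of real $\theta$ for which exactly one entry of $\one_R+x$ is at least $\theta$. For $0<\theta\le1$, the entries that are at least $\theta$ are indexed by $R\cap S_\theta$, where $S_\theta=\{i:x_i\ge\theta-1\}$ is nonempty. Hence $d(x)\ge\int_0^1u(S_\theta)\,d\theta$.
\end{proof}

\subsection{An auxiliary circuit}

Fix an integer $s\ge12/\varepsilon$. Let $\varphi$ be a CNF formula with $\nu$ variables and at least one clause. By adding unused variables, we may assume that there are at most $\nu$ clauses and that $\nu$ is large in terms of $s$ and $\gamma$. Implied constants may depend on $s$ and $\gamma$.

Put $h=\nu^s$, choose a prime $q$ with $s\nu h<q\le2s\nu h$, and set
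\[
N=q^s,\qquad k=\nu q,\qquad K=h^s .
\]
All these numbers are polynomial in $\nu$. Since $q\le\nu^{s+2}$, we have $h\ge q^{1-2/s}$. Therefore
\begin{equation}\label{eq:parameters}
k^s\le N^2,\qquad K^s\ge N^{s-2},\qquad K\le N .
\end{equation}

Let $g$ generate $\FF_q^*$. For $P\in\FF_q[X]$ and $\zeta\in\FF_q$, put
\[
F_\zeta(P)=\bigl(P(\zeta),P(g\zeta),\dots,P(g^{s-1}\zeta)\bigr)\in\FF_q^s .
\]
The next lemma is the known list recovery argument for folded Reed--Solomon codes \cite{GR,GUV}.

\begin{lemma}\label{lem:list}
Let $Y\subseteq\FF_q^s$ with $|Y|<K$. Then fewer than $N$ polynomials $P$ of degree less than $\nu$ satisfy $F_\zeta(P)\in Y$ for all $\zeta\in\FF_q$.
\end{lemma}

\begin{proof}
Since $|Y|<h^s$, some nonzero polynomial $Q$ in $s$ variables, of degree less than $h$ in each, vanishes on $Y$. For $P$ as in the statement, $Q(P(X),\dots,P(g^{s-1}X))$ has degree less than $sh\nu<q$ and vanishes on $\FF_q$. So it is the zero polynomial.

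Let $\xi$ be a root of $X^{q-1}-g$. Then $\xi^{q^i}=g^i\xi$, so $\xi$ has degree $q-1\ge\nu$ over $\FF_q$, and $P(g^i\xi)=P(\xi)^{q^i}$. Thus $P(\xi)$ determines $P$ and is a root of $Q(T,T^q,\dots,T^{q^{s-1}})$. As $h\le q$, this polynomial is nonzero and has degree less than $q^s$.
\end{proof}

Our monotone circuits have AND and OR gates of arbitrary fan-in. The empty AND and the empty OR serve as constants. We identify an assignment with its set of true inputs.

\begin{lemma}\label{lem:circuit}
One can construct in polynomial time a monotone circuit with $N$ inputs and $O(N^6)$ gates and wires, with the following properties. If $\varphi$ is satisfiable, the circuit accepts a set of size at most $k$. Otherwise, every accepted set has size at least $K$.
\end{lemma}

\begin{proof}
There is one input $y_v$ for each $v\in\FF_q^s$, so an assignment is a set $Y\subseteq\FF_q^s$. View a string $p\in\{0,1\}^i$, where $i\le\nu$, both as an assignment of the first $i$ variables of $\varphi$ and as the polynomial $\sum_l p_lX^{l-1}$. Call $p$ \emph{admissible} if every nonempty prefix $p'$ of $p$, including $p$ itself, has $F_\zeta(p')\in Y$ for all $\zeta$. A \emph{candidate} is either the empty string or an extension of an admissible string by one bit. Every admissible string is a candidate.

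The circuit tracks candidates through short fingerprints. Choose a prime $r$ with $2\nu^2N^2<r\le4\nu^2N^2$. For each $\omega\in\FF_r$ we build a subcircuit, in which the fingerprint of $p$ is $p(\omega)\in\FF_r$. Its gates are indexed by $0\le i\le\nu$, $f\in\FF_r$, $\zeta\in\FF_q$, $v\in\FF_q^s$ and the clauses $c$. Their intended meanings, for strings $p$ of length $i$ and fingerprint $f$, are
\begin{align*}
U(i,f,\zeta,v)&:\ \text{some such $p$ is a candidate with $F_\zeta(p)=v$},\\
G(i,f)&:\ \text{some such $p$ is admissible},\\
T(i,f,c)&:\ \text{some such $p$ is a candidate making a literal of $c$ true}.
\end{align*}
For $i=0$, the gates are the constants given by these meanings. For $i\ge1$ and $\beta\in\{0,1\}$, write $f_\beta=f-\beta\omega^{i-1}$ and $v_\beta=v-\beta F_\zeta(X^{i-1})$. Let $\chi(i,\beta,c)$ be true if giving variable $i$ the value $\beta$ satisfies $c$. Define
\begin{align*}
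U(i,f,\zeta,v)&=\bigvee_\beta\bigl(G(i-1,f_\beta)\wedge U(i-1,f_\beta,\zeta,v_\beta)\bigr),\\
G(i,f)&=\bigwedge_\zeta\bigvee_v\bigl(U(i,f,\zeta,v)\wedge y_v\bigr),\\
T(i,f,c)&=\bigvee_\beta\Bigl(G(i-1,f_\beta)\wedge\bigl(T(i-1,f_\beta,c)\vee\chi(i,\beta,c)\bigr)\Bigr).
\end{align*}
The subcircuit outputs $\bigvee_f\bigwedge_cT(\nu,f,c)$. The whole circuit outputs the AND of these values over all $\omega$. Its size is $O(r^2\nu qN)=O(\nu^5qN^5)=O(N^6)$.

By induction on $i$, a gate is true whenever its intended meaning holds, for every $Y$ and every $\omega$. If $p$ satisfies $\varphi$, let $Y$ consist of all $F_\zeta(p')$ for nonempty prefixes $p'$ of $p$. Then $|Y|\le\nu q=k$ and $p$ is admissible, so $Y$ is accepted.

Conversely, suppose that a set $Y$ with $|Y|<K$ is accepted. By Lemma \ref{lem:list}, there are at most $2N$ candidates of each length. Two distinct strings of equal length have the same fingerprint for fewer than $\nu$ values of $\omega$. Since $\nu\binom{2N}{2}\nu<r$, some $\omega$ separates the candidates of each length.

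For this $\omega$, every true gate satisfies its intended meaning, again by induction on $i$. Indeed, in a conjunction defining $U$ or $T$, the witnesses are candidates of length $i-1$ with the same fingerprint. They are therefore one admissible string, and appending $\beta$ gives the required candidate. In the conjunction defining $G$, the witnesses for the different $\zeta$ coincide for the same reason, and this candidate is then admissible.

Since the subcircuit for $\omega$ accepts, there is an $f$ with $T(\nu,f,c)$ true for all $c$. The unique candidate of length $\nu$ with fingerprint $f$ satisfies $\varphi$.
\end{proof}

\subsection{Constructing the sample}

We first encode the circuit as a set system $\mathcal G$. Its elements are the nodes $v$ of the circuit, including the inputs, together with a twin $v'$ for each node. Its rows are:
\begin{itemize}
\item $\{v,v'\}$, for every node $v$;
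\item $\{v,w,w'\}$, for every AND gate $v$ and every argument $w$ of $v$;
\item $\{v\}\cup\{w,w':w\text{ is an argument of }v\}$, for every OR gate $v$.
\end{itemize}
The output gate $\rho$ is called the \emph{root}.

A set $Y$ of inputs is accepted if and only if some $S\ni\rho$ with $u(S)=0$ contains exactly the inputs in $Y$. In one direction, take for $S$ the true nodes and their twins. In the other, $u(S)=0$ implies that $S$ contains a node exactly when it contains its twin. It then contains all arguments of each of its AND gates and some argument of each of its OR gates. By induction, every node in $S$ is true on $Y$.

Next we compose $\mathcal G$ with itself. Rows receive smaller multiplicities the further they are from the root, which keeps their total number close to the gap. Let $\mathcal T_0$ consist of one element, its root, and the one row containing that element. To form $\mathcal T_l$, take a copy of $\mathcal G$ with each row repeated $N^l$ times. Attach a fresh copy of $\mathcal T_{l-1}$ at each of its $N$ inputs, identifying the root of the copy with that input. The root of $\mathcal T_l$ is the root of $\mathcal G$.

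\begin{lemma}\label{lem:tower}
The system $\mathcal T_s$, with root $\rho$, has at most $N^{s+7}$ elements and at most $N^{s+7}$ rows. If $\varphi$ is satisfiable, some set $S$ containing $\rho$ and $\rho'$ has $u(S)\le N^2$. Otherwise, every set $S$ containing $\rho$ has $u(S)\ge N^{s-2}$.
\end{lemma}

\begin{proof}
Let $M=O(N^6)$ bound the numbers of elements and rows of $\mathcal G$. By induction, both numbers for $\mathcal T_l$ are at most $(lM+1)N^l$. This gives the size bound for large $\nu$.

Suppose that $\varphi$ is satisfiable. We construct a set containing the root of $\mathcal T_l$ with $u\le k^l$; the case $l=0$ is clear. In the top copy of $\mathcal G$, take a set with $u=0$ that contains the root, its twin and at most $k$ inputs. In the copies of $\mathcal T_{l-1}$ at these inputs, use the set already constructed. In the other copies, use the empty set.

Suppose that $\varphi$ is unsatisfiable and that $S$ contains the root of $\mathcal T_l$. We show that $u(S)\ge K^l$; again $l=0$ is clear. If a row of the top copy meets $S$ exactly once, then $u(S)\ge N^l\ge K^l$. Otherwise $S$ contains at least $K$ inputs of the top copy. By induction, the copy of $\mathcal T_{l-1}$ at each of them contributes at least $K^{l-1}$.

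Now take $l=s$ and apply \eqref{eq:parameters}.
\end{proof}

Lemma \ref{lem:binary} requires a lower bound for all nonempty sets, including those that avoid the root. We must handle these with few additional rows. For this we use the expanders of Guruswami, Umans and Vadhan, with error parameter $1/4$.

\begin{theorem}[{\cite[Section 3]{GUV}}]\label{thm:GUV}
Fix $\alpha>0$. Given $2\le t\le e$, one can construct in time polynomial in $e$ a bipartite multigraph with left vertex set $[e]$, left degree $\Delta=(\log 2e)^{O(1)}$ and at most $\Delta^2t^{1+\alpha}$ right vertices, such that every $S\subseteq[e]$ with $|S|\le t$ has at least $\frac34\Delta|S|$ neighbors.
\end{theorem}

\begin{lemma}\label{lem:isolate}
Fix $\alpha>0$. Given $2\le m\le e$, one can construct in time polynomial in $e$ a list of at most $m^{1+\alpha}(\log 2e)^{O(1)}$ subsets of $[e]$, such that every $S$ with $1\le|S|\le m$ is met exactly once by at least $m$ of them.
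\end{lemma}

\begin{proof}
For $1\le i\le\lceil\log_2m\rceil$, take the graph of Theorem \ref{thm:GUV} with $t=\min\{2^i,m\}$. List the neighborhood of each of its right vertices $\lceil4m/t\rceil$ times. Each graph contributes at most $5\Delta^2m^{1+\alpha}$ sets.

Given $S$, choose one of these values $t$ with $t/2\le|S|\le t$. The $\Delta|S|$ edges leaving $S$ reach at least $\frac34\Delta|S|$ vertices. So at least $\Delta|S|/2\ge t/4$ vertices receive exactly one of these edges. With multiplicities, their neighborhoods give at least $m$ sets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Put
\[
m=2N^{s+7},\qquad e=\bigl\lceil N^{(s+9)/\min\{\gamma,1\}}\bigr\rceil,\qquad n=e+\lceil e^\gamma\rceil .
\]
For large $\nu$ we have $m\le e$, $n-e\ge N^{s+9}$ and $N^{s+9}\le\kappa\le N^{s+10}$. Identify the elements of $\mathcal T_s$ with some of the coordinates in $[e]$. Take the following rows:
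\begin{enumerate}
\item[(a)] the rows of $\mathcal T_s$;
\item[(b)] the singleton $\{i\}$, for each coordinate $i$ outside $\mathcal T_s$;
\item[(c)] the set $R\cup\{\rho,\rho'\}$, for each $R$ in the list of Lemma \ref{lem:isolate} with $\alpha=1/(s+7)$.
\end{enumerate}
Their number is at most $N^{s+7}+e+N^{s+8}(\log N)^{O(1)}\le n$. Add zero rows to obtain a matrix $A$ with exactly $n$ rows. This does not change $u$. The construction takes polynomial time.

If $\varphi$ is satisfiable, take the set $S$ from Lemma \ref{lem:tower}. It misses the rows (b) and meets each row (c) at least twice. Since $|S|\ge2$, Lemma \ref{lem:binary} gives $\fit(A)\le N^2\le\kappa^\varepsilon$.

If $\varphi$ is unsatisfiable, let $S\subseteq[e]$ be nonempty. There are four cases.
\begin{itemize}
\item If $\rho\in S$, the rows (a) give $u(S)\ge N^{s-2}$.
\item If $\rho\notin S$ and $\rho'\in S$, the copies of the row $\{\rho,\rho'\}$ give $u(S)\ge N^s$.
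\item If $\rho,\rho'\notin S$ and $|S|\le m$, the rows (c) give $u(S)\ge m$.
\item If $|S|>m$, then more than $m/2$ elements of $S$ lie outside $\mathcal T_s$, and the rows (b) give $u(S)>m/2$.
\end{itemize}
By Lemma \ref{lem:binary} and the choice of $s$,
\[
\fit(A)\ge N^{s-2}\ge\kappa^{1-12/(s+10)}\ge\kappa^{1-\varepsilon}. \qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}

In \cite{YZZ}, the quantity $\fit(A)$ was suggested as a definition of the tropical volume of a rectangular matrix. Loho and Schymura \cite{LS} discuss it alongside other notions of volume. Theorem \ref{thm:volume} compares it sharply with the largest volume of a square submatrix, and Theorem \ref{thm:hard} shows that it is hard even to estimate for nearly square matrices.

The closest work for arbitrary sample sizes is that of Akian, Gaubert, Qi and Saadi \cite{AGQS}. They minimize the largest distance to a hyperplane, identify the optimum with an inner radius, and prove that the problem is equivalent to mean payoff games. In particular, their problem is solvable in polynomial time on $0/1$ data, where the sum of distances is hard to approximate. Miura and Yoshida \cite{MY} study the sum of distances for Gaussian mixtures of small variance, rather than in the worst case.

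Lemma \ref{lem:circuit}, which serves here only as a tool, concerns the minimum monotone satisfying assignment problem. We proved it in full because the bounds of \cite{ABMP,DS} are subpolynomial, while those of \cite{CNW,CMV} have smaller exponents and rest on average-case conjectures. Several ideas in the reduction have earlier sources. Umans \cite{U} amplified gaps by encoding assignments with dispersers, and Marx \cite{Marx} used hash families inside monotone circuits. Amplification by composing a circuit with itself appears in \cite{ABMP}.

Some questions remain. The bound in Lemma \ref{lem:exchange} is only pseudo-polynomial, and we do not know the true number of exchanges under natural pivoting rules. Example \ref{ex:K4} shows that tropical volumes do not control the fit by Stiefel tropical linear spaces in general. It would be useful for phylogenetics to find an invariant that does.

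\end{document}
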